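# AN EXACT NARROW BAND METHOD FOR DISCRETE MULTI-LABEL PROBLEMS WITH BOUNDED INTEGER COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete anisotropic total variation energy with a non-convex data term can be minimized globally by adding a label dimension, which multiplies the storage by the number of labels. Narrow band descent avoids this cost but may stop at a local minimum. We prove that the additional storage is unnecessary for bounded integer costs and weights on any graph of bounded degree. A randomized algorithm that sweeps a band of two layers through the labels always returns a global minimizer. It keeps a constant number of words per pixel and takes expected time $\tilde O(n^2M)$ for $n$ pixels and $M$ labels. For general integer data the storage grows linearly with the ranges of the costs and with the weights. The minimum energy is obtained from the rank of a matrix over a finite field, and the minimizer from one vector in its kernel. A slower Monte Carlo variant solves any graph cut problem with integer weights, $P$ nodes and a given node ordering of weighted width $\Gamma$, using $O(\Gamma+\log P)$ words and time polynomial in $P$ and $\Gamma$.

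**Key words.** multi-label problems, total variation, narrow band, graph cuts, space complexity, network coding.

**AMS subject classifications.** 68U10, 90C27, 68W20, 05C21

## 1. Introduction.

The aim of this article is to show that total variation energies with non-convex, bounded, integer data terms can be minimized exactly, and in polynomial time, within a constant multiple of the storage occupied by the image.

Let $G=(V,E)$ be a graph whose $n$ vertices are the pixels, and let $M\ge1$. We consider the problem

$$
\min_{u\in\{0,\dots,M\}^V}\ \mathcal R(u):=\sum_{e=vv'\in E}c_e\,|u_v-u_{v'}|+\sum_{v\in V}W_v(u_v). \tag{1.1}
$$

The weights $c_e$ are positive integers. Each cost $W_v:\{0,\dots,M\}\to\{0,\dots,B_v\}$ is an arbitrary function, with a known bound $B_v$. In stereo, $W_v(k)$ compares a pixel of one image with the pixel at disparity $k$ in the other. It is computed from the two images when needed, so the table of costs does not have to be stored.

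If the costs are convex, (1.1) reduces to binary problems on $G$ itself [10]. For general costs, Ishikawa's construction [11] and its continuous counterpart [20] take the subgraph of $u$ as the unknown. This gives the global minimum, but it requires $nM$ variables.

Baeza, Caselles, Gargallo and Papadakis [3] sought to return to the complexity of a two-dimensional problem by working in a narrow band around the current solution. They proved that their scheme converges to a local minimum. In their experiments this minimum is nearly optimal after a good initialization, and it can be poor otherwise. Their work leads to the question studied here: *must one give up the global minimum in order to work with the storage of a narrow band?*

Several other methods reduce the storage. The exact algorithm of Ajanthan, Hartley and Salzmann [2] treats general submodular interactions with $O(|E|M)$ words, which for (1.1) is the size of the lifted graph. Lempitsky and Boykov [15] enlarge a band until optimality can be verified, but the band may fill the volume. Region decomposition [22] keeps the inactive part of the flow on disk. Sublabel-accurate relaxations [18] use fewer labels and are not exact for arbitrary costs. The recent space bound for general flows in [5] concerns dense graphs and exceeds the number of nodes. One can also recurse on separators and recompute the subproblems, but then each level of the recursion multiplies the running time by a number of outer iterations.

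Let us describe our results. We set

$$
d_v:=\sum_{e\ni v}c_e,\qquad \lambda_v:=1+B_v+d_v,\qquad \Lambda:=\sum_{v\in V}\lambda_v. \tag{1.2}
$$

Our main result, Theorem 5.1, is a randomized algorithm that always returns a global minimizer of (1.1) and uses

$$
O(\Lambda)\ \text{words of storage}\qquad\text{and}\qquad \tilde O(\Lambda^2M)\ \text{expected time}. \tag{1.3}
$$

If the degrees, weights and costs are bounded, then $\Lambda=O(n)$. In that case the storage is a constant number of words per pixel for every $M$. The time agrees, up to logarithmic factors, with the classical bound for augmenting paths in the fully stored lifted graph. We know of no published exact polynomial time method with this storage.

Our second result, Theorem 6.1, concerns arbitrary graph cuts with integer weights. Suppose that the $P$ nodes are ordered so that the arcs between each initial segment and its complement have total weight at most $\Gamma$, terminal arcs excluded. Then a minimum cut can be found, with high probability, using $O(\Gamma+\log P)$ words and time polynomial in $P$ and $\Gamma$. Thus an $N\times N\times N$ volume with bounded integer neighbor weights can be segmented with $O(N^2)$ words. We use this result to treat Huber-type priors and costs that are bounded perturbations of convex functions (Corollary 6.2). The closest result of this kind that we know is due to Jain and Tewari [12], who decide directed reachability in polynomial time and in space nearly linear in the treewidth.

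Our band does not follow a current solution. It is flat, and it passes repeatedly from the first label to the last. We build an acyclic version of the lifted graph and send elements of a finite field along its arcs. Each passage applies a matrix $T$ to a vector of length $O(\Lambda)$. For a random choice of coefficients, with high probability,

$$
\operatorname{rank}T=\Lambda+\min\mathcal R. \tag{1.4}
$$

Moreover, a random vector in the kernel of $T$ produces a signal that dies out, at each pixel, exactly at the label of the smallest minimizer. No flow is ever computed or stored.

The relation between cuts and ranks is classical. It goes back to Lindström [16], underlies linear network coding [1, 14], and was used by Cheung, Lau and Leung [8] to compute connectivities. Cheriyan [7] extracted canonical decompositions of graphs from random matrices. Computing ranks and kernel vectors by repeated multiplication is the method of Wiedemann [23] and of Kaltofen and Saunders [13].

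Two obstacles must be removed before these tools give (1.3). First, the field elements carried by an arc are as many as its capacity, so the infinite capacities that impose monotonicity in [11] cannot be used. The finite substitutes in [4] and [3, Lemma 7.7] grow with $M$. We construct an acyclic network whose capacities do not. Second, every sweep must use the same random coefficients, and storing independent ones would cost as much as storing the volume. We show that $O(\Lambda+\log M)$ random field elements suffice. Sharing randomness along a hierarchy of separators is also the principle of the isolation schemes in [19].

The bounds (1.3) depend on the magnitude of the integer data, and not merely on their number of digits. They improve on the storage of the lifted graph when the average of $\lambda_v$ is small compared with $M$. We do not obtain linear storage for exact minimization with costs of arbitrary precision. When the lifted graph fits in memory, asymptotically faster algorithms are available [6]. Our results are complexity bounds, and we report no experiments.

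We work on a random access machine that can draw uniform random integers. Input coefficients are evaluated on demand at unit cost, and *storage* means all read-write memory. A word has $O(\log(\Lambda M))$ bits. In Section 6 its length is logarithmic in the size parameters and in the largest coefficient. The notation $\tilde O$ hides powers of the word length.

The paper is organized as follows. Section 2 relates the cuts of a layered network to its transfer matrix. Section 3 presents the sweeping method for an abstract layered network. In Section 4 we write (1.1) as a cut problem in such a network, and in Section 5 we prove the main theorem. Section 6 treats general graph cuts and more general multi-label energies.

## 2. Basic properties of the transfer matrix of a layered network.

A *layered network* of length $L\ge2$ has disjoint sets of nodes

$$
V_0=\{s\},\quad V_1,\ \dots,\ V_L,\quad V_{L+1}=\{t\},
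$$

and sets of arcs $I_0,\dots,I_L$, where each arc of $I_j$ goes from $V_j$ to $V_{j+1}$. Nodes other than $s$ and $t$ are called *inner*. All arcs have unit capacity, and parallel arcs are allowed. We fix an integer $K\ge\max_j|I_j|$ and number the arcs of each $I_j$ by $0,\dots,|I_j|-1$ in any order.

A *cut* is a set of nodes $S$ with $s\in S$ and $t\notin S$. Its capacity $\operatorname{cap}(S)$ is the number of arcs leaving $S$. Let $\varphi$ be the minimum capacity. By submodularity, the intersection $S_*$ of all minimum cuts is a minimum cut.

A *flow* is a sequence of subsets $J_j\subseteq I_j$, $0\le j\le L$, such that each inner node is entered and left by equally many selected arcs. All the $J_j$ then have the same size, which is the *value* of the flow. By the max-flow min-cut theorem, the largest value is $\varphi$.

Let $p>2K$ be a prime. By a *Cauchy matrix* we mean the matrix over $\mathbb F_p$ with entries $1/(i+i')$, where the row index $i$ and the column index $i'$ start at $1$ and are at most $K$. By Cauchy's determinant formula, all its square submatrices are nonsingular.

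For $1\le j\le L$ we define a matrix $A_j$ with rows indexed by $I_j$ and columns indexed by $I_{j-1}$. For each $q\in V_j$, the block formed by the arcs leaving $q$ and the arcs entering $q$, taken in the order of their numbers, is a Cauchy matrix. All other entries are zero. Let $A[J,J']$ denote the submatrix of $A$ with rows $J$ and columns $J'$. If $|J|=|J'|$, the block structure gives

$$
\det A_j[J,J']\ne0\iff
\begin{array}{l}\text{each } q\in V_j \text{ is left by as many arcs of } J\\ \text{as it is entered by arcs of } J'.\end{array} \tag{2.1}
$$

Let us now introduce the variable coefficients. Put $b=\lceil\log_2L\rceil$, and let $2^{\nu(j)}$ be the largest power of two dividing $j$. We take indeterminates

$$
z=(z_{h,l}),\qquad 0\le h<b,\quad 0\le l<\lceil K/b\rceil .
$$

There are fewer than $K+b$ of them. For $1\le j<L$, let $X_j$ be the diagonal matrix indexed by $I_j$ with

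$$
(X_j)_{ii}=\big(z_{\nu(j),\lfloor i/b\rfloor}\big)^{2^{\,i\bmod b}}, \tag{2.2}
$$

and let $X_L$ be the identity. The *transfer matrix* of the network is

$$
T=A_LX_{L-1}A_{L-1}\cdots X_1A_1. \tag{2.3}
$$

The exponents in (2.2) are smaller than $L$. Hence every minor of $T$ has degree at most $KL^2$ in $z$.

For use in Section 6, we allow some arcs of $I_1\cup\dots\cup I_L$ to be *marked*. The row of $A_j$ belonging to a marked arc is then multiplied by a further indeterminate $\tau$. The next lemma shows that the repeated use of the same variables in (2.2) does no harm.

**Lemma 2.1.** *Let $J_0\subseteq I_0$ and $J_L\subseteq I_L$ have the same size. The polynomial $\det T[J_L,J_0]$ is nonzero if and only if some flow begins with $J_0$ and ends with $J_L$. In that case its degree in $\tau$ is the largest number of marked arcs in such a flow.*

*Proof.* We use the convention $\deg_\tau0=\max\emptyset=-\infty$. For $0\le\alpha<\beta\le L$, let $T_{\beta\alpha}=A_\beta X_{\beta-1}\cdots X_{\alpha+1}A_{\alpha+1}$. We claim that, for all $J_\alpha\subseteq I_\alpha$ and $J_\beta\subseteq I_\beta$ of equal size,

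$$
\deg_\tau\det T_{\beta\alpha}[J_\beta,J_\alpha]
=\max\sum_{j=\alpha+1}^{\beta}\deg_\tau\det A_j[J_j,J_{j-1}]. \tag{2.4}
$$

The maximum is over the intermediate sets $J_j\subseteq I_j$ of that size. By (2.1), the lemma is the case $\alpha=0$, $\beta=L$.

We argue by induction on $\beta-\alpha$, the case $\beta=\alpha+1$ being trivial. Among the integers strictly between $\alpha$ and $\beta$, exactly one maximizes $\nu$, because a multiple of $2^{h+1}$ lies between any two distinct odd multiples of $2^h$. Call this integer $\gamma$. Then $T_{\beta\alpha}=T_{\beta\gamma}X_\gamma T_{\gamma\alpha}$, and the variables $z_{\nu(\gamma),l}$ occur in neither of the outer factors. The Cauchy–Binet formula gives

$$
\det T_{\beta\alpha}[J_\beta,J_\alpha]
=\sum_{J}\Big(\prod_{i\in J}(X_\gamma)_{ii}\Big)\,
\det T_{\beta\gamma}[J_\beta,J]\ \det T_{\gamma\alpha}[J,J_\alpha].
$$

The monomial in parentheses determines $J$ through the binary expansions of its exponents. Hence different terms cannot cancel, and the degree of the sum is the largest degree of a term. Degrees add in products because $\mathbb F_p[z]$ is an integral domain. The induction hypothesis now gives (2.4). □

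Until Section 6 no arcs are marked. Let us assign values in $\mathbb F_p$ to $z$. The *signal* of a vector $x\in\mathbb F_p^{I_0}$ is the function on the arcs defined by

$$
x^0=x,\qquad x^j=X_jA_jx^{j-1},\quad 1\le j\le L. \tag{2.5}
$$

Thus $x^L=Tx$. We say that $x$ *reaches* a node $q$ if its signal is nonzero on some arc entering $q$.

**Lemma 2.2.** *For every value of $z$ we have $\operatorname{rank}T\le\varphi$. If equality holds, no vector of $\ker T$ reaches a node outside $S_*$.*

*Proof.* Let $Y$ be the space of vectors whose signal vanishes on the $\varphi$ arcs leaving $S_*$. Its codimension is at most $\varphi$.

Let $x\in Y$. An arc entering a node outside $S_*$ either leaves $S_*$, or starts at an inner node outside $S_*$ in the preceding layer. In the second case its signal is a linear combination of the signals entering that node. By induction on the layers, $x$ reaches no node outside $S_*$. In particular it does not reach $t$, so $Y\subseteq\ker T$.

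This proves the inequality. If $\operatorname{rank}T=\varphi$, comparing dimensions gives $Y=\ker T$. □

We recall the Schwartz–Zippel lemma [21]: a nonzero polynomial of total degree at most $d$ over $\mathbb F_p$ vanishes at a uniformly random point with probability at most $d/p$.

**Proposition 2.3.** *Assume that $|I_j|<K$ for all $j$. Let $Q\subseteq S_*$ be a set of inner nodes, and choose $z$ uniformly at random. With probability at least $1-(|Q|+1)KL^2/p$, we have $\operatorname{rank}T=\varphi$ and each node of $Q$ is reached by some vector of $\ker T$.*

*Proof.* There is a flow of value $\varphi$. By Lemma 2.1, some minor $\pi_0$ of $T$ of order $\varphi$ is a nonzero polynomial.

Fix $q\in Q$. We enlarge the network by a path from $q$ to $t$ made of new arcs and new intermediate nodes, and we number each new arc last in its layer. Each layer still has at most $K$ arcs. The Cauchy block at $q$ acquires a last row, and the signals on the old arcs do not change. Hence the new transfer matrix consists of $T$ and one further row $\ell_q$. Moreover, $\ell_qx$ is a linear combination of the signals entering $q$.

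Every cut of the enlarged network has capacity at least $\varphi+1$. Indeed, if its restriction to the old network is a minimum cut, then it contains $q$, so an arc of the new path also leaves it. By Lemma 2.1, the new transfer matrix has a minor $\pi_q$ of order $\varphi+1$ that is a nonzero polynomial.

With the stated probability, neither $\pi_0$ nor any of the $\pi_q$ vanishes at $z$. Then $\operatorname{rank}T=\varphi$ by Lemma 2.2, and no $\ell_q$ belongs to the row space of $T$. Thus for each $q\in Q$ there is an $x\in\ker T$ with $\ell_qx\ne0$. This vector reaches $q$. □

## 3. An abstract formulation of the sweeping method.

A *sweep* is an evaluation of (2.5) in which $x^{j-1}$ is discarded as soon as $x^j$ is known. It keeps two consecutive layers of arcs and the values of $z$.

The entries (2.2) are obtained by repeated squaring. Our Cauchy matrices are Hankel matrices, so applying one amounts to a polynomial multiplication. This takes nearly linear time and linear storage [9, Chapter 8]. Apart from the cost of listing the arcs of each layer, a sweep therefore takes time $\tilde O(KL)$ and uses $O(K+\log L)$ words.

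We shall obtain the rank of $T$ and a random kernel vector from $O(K)$ sweeps. The following construction is a version of the one in [23, 13]. We include the proof because we need a lower bound for the rank that holds for every outcome of the random choices.

Fix $z$. Let $D$ and $D'$ be diagonal matrices indexed by $I_0$ and $I_L$, respectively, and let $C$ be the $|I_0|\times|I_L|$ Cauchy matrix. Given $\eta,y\in\mathbb F_p^{I_0}$, we define

$$
H=DCD'T,\qquad \sigma_i=\eta^{\top}H^iy,\quad i\ge1. \tag{3.1}
$$

Let $f(\xi)=\sum_l f_l\xi^l$ be the monic polynomial of least degree such that $\sum_lf_l\sigma_{i+l}=0$ for all $i\ge1$. We write $\rho=\deg f$.

**Lemma 3.1.** (i) *We always have $\rho\le\operatorname{rank}T$.*

(ii) *Let $D,D',\eta,y$ be independent and uniformly random. With probability at least $1-6K^2/p$, we have $\rho=\operatorname{rank}T$ and the image of $f(H)$ is $\ker T$.*

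*Proof.* Let $r=\operatorname{rank}T$. The image $Z$ of $H$ is invariant under $H$, contains $Hy$, and has dimension at most $r$. By the Cayley–Hamilton theorem, the characteristic polynomial $\chi$ of $H|_Z$ gives a recurrence for $(\sigma_i)_{i\ge1}$. This proves (i).

For (ii) we may assume that $r\ge1$. Consider

$$
\Delta=\det(\sigma_{i+j})_{1\le i,j\le r}
$$

as a polynomial in the entries of $D,D',\eta,y$. Its degree is at most $2r^2+4r\le6K^2$. Let us show that it is nonzero by choosing a suitable point over the algebraic closure of $\mathbb F_p$.

Let $J$ index $r$ independent columns of $T$. For every $J'\subseteq J$, the polynomial

$$
\det(CD'T)[J',J']=\sum_{J''}\det C[J',J'']\,\Big(\prod_{i\in J''}D'_{ii}\Big)\det T[J'',J']
$$

is nonzero. We can therefore choose $D'$ so that all principal minors of $A:=(CD'T)[J,J]$ are nonzero.

There is a diagonal matrix $D_J$ for which $D_JA$ has $r$ distinct nonzero eigenvalues. To see this by induction on $r$, choose the first $r-1$ entries for the leading principal submatrix and set the last entry to zero. The $r$ eigenvalues are then distinct. Hence the discriminant of the characteristic polynomial of $D_JA$ is a nonzero polynomial in $D_J$. So is $\det(D_JA)$, and we take a point at which neither vanishes.

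We extend $D_J$ by zeros to obtain $D$. The rows of $H$ outside $J$ then vanish, so $H$ has $r$ distinct nonzero eigenvalues $\theta_1,\dots,\theta_r$. Let $y$ be the sum of corresponding eigenvectors, and let $\eta^\top$ take the value $1$ on each of them. Then $\sigma_i=\sum_l\theta_l^i$, and

$$
\Delta=\big(\det(\theta_l^{\,i})_{1\le i,l\le r}\big)^2\ne0 .
$$

It follows that $\Delta\ne0$ at a random point over $\mathbb F_p$ with the stated probability. Assume that this happens. A recurrence of order less than $r$ would make the columns of $(\sigma_{i+j})$ dependent, so $\rho=r$. Since $\sigma_{i+j}=(\eta^\top H^{i-1})(H^{j+1}y)$, the vectors $H^2y,\dots,H^{r+1}y$ are independent. They belong to $H(Z)$. Thus $\dim Z=r$, $\ker H=\ker T$, and $H|_Z$ is invertible.

Both $f$ and $\chi$ are monic recurrence polynomials of the least degree $r$, so they coincide. Therefore $Hf(H)=f(H)H=0$ and $f(0)\ne0$. The first identity shows that $f(H)$ maps into $\ker H$. Since $f(H)$ acts on $\ker H$ as multiplication by $f(0)$, it maps onto $\ker H$. □

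Let us fix a prime $p$ with $6K^2L^2\le p\le12K^2L^2$ and consider the following scheme.

1. Choose $z,D,D',\eta,y$ and one more vector $y'\in\mathbb F_p^{I_0}$, independently and uniformly.
2. Compute $\sigma_1,\dots,\sigma_{2K}$, keeping only the current vector $H^iy$.
3. Compute $f$ and $\rho$ from these numbers.
4. Compute $x=f(H)y'$ by Horner's rule.

Step 3 uses the Berlekamp–Massey algorithm [17]. Given the first $2K$ terms of a sequence that satisfies a linear recurrence of order at most $K$, this algorithm finds the minimal recurrence with $O(K^2)$ field operations and $O(K)$ stored field elements. It always applies here, by Lemma 3.1(i).

**Theorem 3.2.** *Assume that $|I_j|<K$ for all $j$, and that each $I_j$ can be listed in time and storage $O(K)$. The scheme makes at most $3K$ sweeps, takes time $\tilde O(K^2L)$ and uses $O(K+\log L)$ words. Its output always satisfies $\rho\le\varphi$.*

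*Moreover, let $Q\subseteq S_*$ be a fixed set of fewer than $K$ inner nodes. With probability at least $1/2$, we have $\rho=\varphi$, the vector $x$ reaches every node of $Q$, and $x$ reaches no node outside $S_*$.*

*Proof.* Each multiplication by $H$ consists of one sweep, one Cauchy product and two diagonal products. There are at most $3K$ such multiplications. Besides $z$, we keep a constant number of arrays of length $O(K)$. This gives the time and storage bounds. The inequality $\rho\le\varphi$ follows from Lemmas 2.2 and 3.1(i).

Suppose that the conclusions of Proposition 2.3 and Lemma 3.1(ii) hold. Then $\rho=\varphi$, and $x$ is uniformly distributed in $\ker T$. By Lemma 2.2 it reaches no node outside $S_*$. For $q\in Q$, the kernel vectors that do not reach $q$ form a proper subspace of $\ker T$. Hence $x$ fails to reach $q$ with probability at most $1/p$. Since $L\ge2$, the total probability of failure is at most

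$$
\frac{(|Q|+1)KL^2+6K^2+|Q|}{p}\le\frac{3K^2L^2}{p}\le\frac12 .\qquad\square
$$

The set $Q$ enters only in the analysis. The scheme does not need to know it.

## 4. Formulation of discrete multi-label problems in terms of a layered network.

We represent each inequality $u_v\ge k$ by two nodes, $(v,2k-1)$ and $(v,2k)$. The first sends arcs to the neighboring pixels and the second receives arcs from them. In this way every arc points toward larger labels.

Let $L=2M$ and $V_j=V\times\{j\}$ for $1\le j\le 2M$. We identify every $(v,0)$ with $s$ and every $(v,2M+1)$ with $t$. With $\lambda_v$ as in (1.2), the arcs are as follows.

- For $0\le k\le M$, there are $\lambda_v+W_v(k)$ arcs from $(v,2k)$ to $(v,2k+1)$.
- For $1\le k\le M$, there are $2\lambda_v$ arcs from $(v,2k-1)$ to $(v,2k)$.
- For $1\le k\le M$ and each edge $e=vv'$, there are $c_e$ arcs from $(v,2k-1)$ to $(v',2k)$ and $c_e$ arcs from $(v',2k-1)$ to $(v,2k)$.

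We call the arcs of the first two kinds *vertical* and those of the third kind *lateral*. Observe that

$$
|I_{2k}|\le\sum_v(\lambda_v+B_v)<2\Lambda,\qquad |I_{2k-1}|=\sum_v(2\lambda_v+d_v)<3\Lambda. \tag{4.1}
$$

For a labeling $u$, let $S(u)$ be the cut $\{(v,j):0\le j\le2u_v\}$.

**Proposition 4.1.** *We have $\varphi=\Lambda+\min\mathcal R$. The minimum cuts are exactly the sets $S(u)$ for which $u$ minimizes $\mathcal R$. In particular, $\mathcal R$ has a pointwise smallest minimizer $u^*$, and $S_*=S(u^*)$.*

*Proof.* Exactly $\lambda_v+W_v(u_v)$ vertical arcs of the pixel $v$ leave $S(u)$. A lateral arc from $(v,2k-1)$ to $(v',2k)$ leaves $S(u)$ if and only if $u_{v'}<k\le u_v$. Hence

$$
\operatorname{cap}(S(u))=\Lambda+\mathcal R(u). \tag{4.2}
$$

Now let $S$ be any cut and let $w$ be its characteristic function, so that $w_{v,0}=1$ and $w_{v,2M+1}=0$. We define

$$
u_v=\sum_{k=1}^Mw_{v,2k},\qquad a_v=\#\{j:\ w_{v,j}=0,\ w_{v,j+1}=1\}.
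$$

Since $\sum_{k=1}^Mw_{v,2k-1}\ge u_v-a_v$, for neighboring pixels $v,v'$ we have

$$
\sum_{k=1}^M(w_{v,2k-1}-w_{v',2k})^+\ \ge\ (u_v-a_v-u_{v'})^+\ \ge\ (u_v-u_{v'})^+-a_v .
$$

Let $h_v$ be the number of vertical arcs of the pixel $v$ that leave $S$. We multiply the last inequality by $c_{vv'}$ and sum over both orientations of all edges. This gives

$$
\operatorname{cap}(S)\ \ge\ \sum_{e=vv'}c_e|u_v-u_{v'}|+\sum_v(h_v-d_va_v). \tag{4.3}
$$

The sequence $(w_{v,j})_j$ passes from $1$ to $0$ exactly $a_v+1$ times, and each passage contributes at least $\lambda_v$ to $h_v$. There are three cases.

- If $a_v\ge1$, then $h_v-d_va_v\ge\lambda_v+a_v(1+B_v)>\lambda_v+W_v(u_v)$.
- If $a_v=0$ and the last index with $w_{v,j}=1$ is odd, then $h_v=2\lambda_v>\lambda_v+W_v(u_v)$.
- If $a_v=0$ and this index is even, then it equals $2u_v$, and $h_v=\lambda_v+W_v(u_v)$.

By (4.3), $\operatorname{cap}(S)\ge\Lambda+\mathcal R(u)$. Equality requires the third case at every pixel, which means that $S=S(u)$. Together with (4.2), this proves the first two assertions. The last one follows because $S(u)\subseteq S(u')$ is equivalent to $u\le u'$. □

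Propositions 2.3 and 4.1 together give the rank formula (1.4).

## 5. The sweeping method for discrete multi-label problems with TV regularization.

We apply the scheme of Section 3 to the network of Section 4, with $K=3\Lambda$ and $L=2M$. A *trial* consists of Steps 1–4 followed by two further steps.

5. Make one sweep with the vector $x$. For each pixel $v$, record as $u_v$ the largest $k\in\{1,\dots,M\}$ such that $x$ reaches $(v,2k)$. Put $u_v=0$ if there is no such $k$.
6. Accept $u$ if $\Lambda+\mathcal R(u)=\rho$.

Independent trials are repeated until a labeling is accepted.

**Theorem 5.1.** *Let $G$ be any graph, let the weights $c_e$ be positive integers, and let the functions $W_v:\{0,\dots,M\}\to\{0,\dots,B_v\}$ be arbitrary. There is a randomized algorithm whose output is always a global minimizer of (1.1). It uses $O(\Lambda)$ words of storage and has expected running time $\tilde O(\Lambda^2M)$.*

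*Proof.* By Theorem 3.2 and Proposition 4.1, every trial satisfies

$$
\rho\ \le\ \varphi\ =\ \Lambda+\min\mathcal R\ \le\ \Lambda+\mathcal R(u).
$$

Hence an accepted labeling is a global minimizer, whatever the random choices were.

Let $Q=\{(v,2u_v^*):u_v^*\ge1\}$. Then $Q\subseteq S_*$ and $|Q|\le n<K$. By (4.1) and Theorem 3.2, with probability at least $1/2$ we have $\rho=\varphi$, and $x$ reaches every node of $Q$ but no node $(v,2k)$ with $k>u_v^*$. In that event Step 5 gives $u=u^*$ and Step 6 accepts. The expected number of trials is therefore at most two.

Since $n+2|E|\le\Lambda$, the arcs of a layer can be listed in time and storage $O(\Lambda)$. This requires the costs of at most one label. The prime $p$ is found by random sampling and trial division, in expected time $\tilde O(KL)$ and with $O(1)$ words. Thus the repeated trials take expected time $\tilde O(\Lambda^2M)$ and use $O(\Lambda+\log M)$ words.

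It remains to remove the term $\log M$. The connected components can be treated one after another, so we assume that $G$ is connected and that $M>2\Lambda$. Every minimizer satisfies

$$
\max_vu_v-\min_vu_v\le\mathcal R(u)\le\mathcal R(0)<\Lambda .
$$

Its labels therefore lie in one of the intervals $[j\Lambda,\min\{(j+2)\Lambda,M\}]$ with $0\le j<M/\Lambda$. We solve the problem restricted to each interval and keep the best labeling. Each restricted problem needs $O(\Lambda)$ words and expected time $\tilde O(\Lambda^3)$, and there are $O(M/\Lambda)$ of them. □

The discrete energy in [3, (5.1)] is the case of the $N\times N$ grid with $c_e=1$. If its costs are integers in $[0,B]$, then $\Lambda\le(B+5)N^2$. For fixed $B$, the global minimum is thus obtained with $O(N^2)$ words and expected time $\tilde O(N^4M)$, and no initialization is needed.

## 6. The sweeping method for general graph cuts.

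In binary segmentation every node is joined to a terminal, and the maximum flow may be as large as the volume. It can then no longer be the rank of a matrix of the size of a slice. We deal with this by returning the flow that arrives at the sink to a reservoir, from which it is used again. The variable $\tau$ counts these returns.

Let us consider the energy

$$
\Phi(w)=\sum_{i=1}^Pa_iw_i+\sum_{i\ne j}c_{ij}\,w_i(1-w_j),\qquad w\in\{0,1\}^P, \tag{6.1}
$$

where the $a_i$ are integers and the $c_{ij}$ are nonnegative integers. It is submodular, so it has a smallest minimizer. We assume that we know an integer $\Gamma\ge1$ such that

$$
\sum_{i\le l<j}(c_{ij}+c_{ji})\le\Gamma\qquad\text{for all } l. \tag{6.2}
$$

The coefficients $a_i$ do not enter this condition.

**Theorem 6.1.** *Under (6.2), there is a randomized algorithm that uses $O(\Gamma+\log P)$ words and runs in time polynomial in $P$ and $\Gamma$. With probability at least $1-1/(P+1)$, it writes the smallest minimizer of $\Phi$, coordinate by coordinate, to a write-only output.*

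*Proof. Step 1. Reduction to the computation of minimum values.* By the identity

$$
w_j(1-w_i)=w_i(1-w_j)+w_j-w_i,
$$

we may assume that $c_{ij}=0$ for $i>j$. Condition (6.2) is preserved, and the new coefficients can be evaluated on demand in polynomial time with $O(1)$ words.

Changing one variable changes the second sum in (6.1) by at most $2\Gamma$. If $|a_i|>2\Gamma$, the sign of $a_i$ therefore determines $w_i$ in every minimizer. Consequently, truncating all the $a_i$ to $[-2\Gamma-1,2\Gamma+1]$ does not change the set of minimizers.

After this truncation, the $i$th coordinate of the smallest minimizer equals $1$ if and only if $\min\Phi$ increases when $a_i$ is replaced by $a_i+1$. It thus suffices to compute, one after another, $P+1$ minimum values of energies with $|a_i|\le2\Gamma+2$.

*Step 2. The reservoir.* Let $\mathcal N$ be the network with $a_i^-$ arcs from $s$ to $i$, with $a_i^+$ arcs from $i$ to $t$, and with $c_{ij}$ arcs from $i$ to $j$. The cut $\{s\}\cup\{i:w_i=1\}$ has capacity $\Phi(w)+\sum_ia_i^-$. We therefore have to compute the maximum flow value $\psi$ of $\mathcal N$.

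Put $K_0=3\Gamma+2$. We add nodes $o_0,\dots,o_P$ and place

$$
s,\ o_0,\ 1,\ o_1,\ 2,\ \dots,\ P,\ o_P,\ t
$$

in consecutive layers. We then make the following changes.

- Each arc from $s$ to $i$ is replaced by an arc from $o_{i-1}$ to $i$.
- Each arc from $i$ to $t$ is replaced by a marked arc from $i$ to $o_i$.
- We add $K_0$ arcs from $s$ to $o_0$, from each $o_{i-1}$ to $o_i$, and from $o_P$ to $t$.
- Every arc that skips layers is subdivided.

The result is a layered network of length $L=2P+1$. Each layer has at most $K_0+(2\Gamma+2)+\Gamma=2K_0=:K$ arcs, and the transfer matrix has size $K_0\times K_0$. We claim that

$$
\psi=\deg_\tau\det T. \tag{6.3}
$$

Any flow of the layered network gives a flow of $\mathcal N$ whose value is the number of marked arcs used. Conversely, take an integral maximum flow of $\mathcal N$. Let $s_i$ and $t_i$ be the amounts sent from $s$ to $i$ and from $i$ to $t$. Let $e_l$ be the total amount on the arcs from $i$ to $j$ with $i\le l<j$. Then

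$$
e_0=e_P=0,\qquad e_i=e_{i-1}+s_i-t_i,\qquad 0\le e_{i-1}+s_i\le K_0 .
$$

We send $K_0-e_{i-1}-s_i$ units directly from $o_{i-1}$ to $o_i$, and we saturate the arcs at $s$ and $t$. Each $o_i$ then receives and emits $K_0-e_i$ units. This is a flow of value $K_0$ with $\psi$ marked arcs. Now (6.3) follows from Lemma 2.1.

*Step 3. Computation of the degree.* We find by trial division a prime $p$ between $(P+1)^2KL^2$ and twice this number, and we choose $z$ uniformly at random. The leading coefficient in (6.3) is a nonzero polynomial in $z$ of degree at most $KL^2$. Hence the specialized polynomial $\delta(\tau)=\det T$ has degree $\psi$, except with probability at most $(P+1)^{-2}$.

Let $\tau\in\mathbb F_p$. By applying $T$ repeatedly to each unit vector, we accumulate the traces of $T,T^2,\dots,T^{K_0}$ in $K_0^2$ sweeps. Since $p>K_0$, Newton's identities give $\delta(\tau)$ from these traces. The arcs of a layer are listed by scanning all pairs $(i,j)$. Thus one evaluation of $\delta$ takes polynomial time and $O(K+\log L)$ words.

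We have $\psi\le KP<p$. If $\delta$ has degree $\psi$, then $\psi$ is the largest $l\le KP$ for which

$$
\sum_{i=0}^l(-1)^{l-i}\binom li\,\delta(i)\ne0\quad\text{in }\mathbb F_p .
$$

Indeed, this finite difference vanishes for $l>\psi$, and for $l=\psi$ it is $\psi!$ times the leading coefficient. Each sum is accumulated with $O(1)$ further words, the values $\delta(i)$ being recomputed when needed. A union bound over the $P+1$ energies of Step 1 completes the proof. □

Consider an $N\times N\times M$ grid with a fixed neighborhood system and bounded integer weights. Ordering the voxels slice by slice gives $\Gamma=O(N^2)$. The storage is then $O(N^2+\log M)$ words, whatever the integer regional terms are.

### 6.1. Convex priors and unbounded data terms.

Let us orient the edges of $G$ and consider

$$
\mathcal R'(u)=\sum_{e=(v,v')}g_e(u_v-u_{v'})+\sum_v\big(U_v(u_v)+W_v(u_v)\big),\qquad u\in\{0,\dots,M\}^V. \tag{6.4}
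$$

Here $W_v$ is as in (1.1), and $U_v:\{0,\dots,M\}\to\mathbb Z$ is convex. Each $g_e:\mathbb Z\to\mathbb Z$ is convex and $c_e$-Lipschitz. We assume that it is affine on $(-\infty,-r_e]$ and on $[r_e,\infty)$, for a known integer $r_e\ge0$. Total variation corresponds to $r_e=0$, and integer-valued Huber functions are also included. Put

$$
\Lambda'=\sum_v(1+B_v)+\sum_ec_e(1+r_e).
$$

**Corollary 6.2.** *Under these assumptions, a global minimizer of (6.4) can be computed with probability at least $1-1/(nM+1)$, using $O(\Lambda'+\log M)$ words and time polynomial in $\Lambda'$ and $M$.*

*Proof.* Taking second differences, we write

$$
g_e(\xi)=\alpha_e+\beta_e\xi+\sum_{|l|\le r_e}\gamma_{e,l}(\xi-l)^+ ,
$$

where the coefficients are integers, $\gamma_{e,l}\ge0$, and $\sum_l\gamma_{e,l}\le2c_e$.

We introduce binary variables $w_{v,k}$ for $1\le k\le M$, and we set $w_{v,k}=1$ for $k\le0$ and $w_{v,k}=0$ for $k>M$. Let $u_v=\sum_{k=1}^Mw_{v,k}$. We define $\Phi(w)$ from (6.4) by keeping the affine part of each $g_e$ and making the replacements

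$$
\begin{aligned}
U_v(u_v)&\ \longrightarrow\ U_v(0)+\sum_{k=1}^M\big(U_v(k)-U_v(k-1)\big)w_{v,k},\\
W_v(u_v)&\ \longrightarrow\ \sum_{k=0}^M\Big(W_v(k)\,w_{v,k}(1-w_{v,k+1})+B_v\,w_{v,k+1}(1-w_{v,k})\Big),\\
(u_v-u_{v'}-l)^+&\ \longrightarrow\ \sum_{k\in\mathbb Z}w_{v,k+l}(1-w_{v',k}).
\end{aligned}
$$

The two sides agree when $w$ is nonincreasing in $k$. For general $w$, each right side is at least the left side. In the first line this follows from the convexity of $U_v$. In the second, a column that is not monotone contributes at least $B_v$. In the third, the right side equals $\sum_k(w_{v,k+l}-w_{v',k})^+$, while $\sum_k(w_{v,k+l}-w_{v',k})=u_v-u_{v'}-l$. Hence $\min\Phi=\min\mathcal R'$, and every minimizer of $\Phi$ yields a minimizer of $\mathcal R'$.

Up to a constant, $\Phi$ has the form (6.1) with $P=nM$. We order the variables first by $k$ and then by $v$. An initial segment separates a pair of variables at levels $k$ and $k+l$ for at most $|l|+1$ values of $k$. The sums in (6.2) are therefore at most

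$$
4\sum_vB_v+2\sum_ec_e(1+r_e)\le4\Lambda' .
$$

We apply Theorem 6.1 with $\Gamma=4\Lambda'$ and add up the sums $u_v$ as the coordinates of $w$ are produced. □

The convex parts $U_v$ do not appear in $\Lambda'$. The number of words therefore depends on the data terms only through their distance from integer-valued convex functions.
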